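# Limits of Thermodynamic Exploration in Lyapunov-based Langevin Adaptive Neural Network Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—The LyLA-Therm controller explores by adding Langevin noise to the update of its $p$ weights, and offsets the noise with feedback proportional to $p+1$. This paper bounds what the noise can find and how much feedback it needs. The weights that fit the plant along the reference are assumed to form a $d$-dimensional manifold whose $r=p-d$ normal directions are persistently excited. This holds, for example, in set-point regulation with any smooth network that has an output bias. Take the forgetting factor to be zero, and fix a target on the manifold, away from the initial state and from the projection boundary. For nondegenerate quadratic temperature laws and under a gain condition, the probability that the tracking error and the distance to the target are ever both below $\epsilon$ is $O(\epsilon^d)$. This is the order of a single random guess. For $d\ge3$ and any adapted temperature that dominates the squared tracking error and the compensation terms, the probability is $O(\epsilon^{d-2})$ per unit of injected heat, even if the law knows the plant. Both exponents are attained. For the quadratic laws, the coefficient $r$ suffices for local convergence under the same gain condition, while every coefficient below $r-2$ fails at high temperature.

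## I. Introduction

An adaptive controller learns about its plant only through the trajectory that it produces. When the reference is not persistently exciting, many weight vectors give perfect tracking, and a deterministic update law may settle on one that is wrong elsewhere (cf. [2]). Established remedies add a probing signal, which may be allowed to fade [3], or reuse stored data [4].

Akbari, Patil, and Dixon [1] proposed a different remedy. In their Lyapunov-based Langevin Adaptive Thermodynamic (LyLA-Therm) controller, the weights of a deep neural network (DNN) diffuse at a user-selected temperature that falls with the tracking error. A feedback term proportional to $p+1$ offsets the noise. Their simulations report better approximation off the trajectory. Their theorem, however, gives an ultimate bound that is at least the radius of the parameter search space. It leaves open whether a good temperature law can take the place of excitation, and whether the factor $p+1$ is needed.

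Adaptive laws with constant noise and reflection are studied in [5]. The closest observation is in [6, Sec. V]: for a fixed quadratic loss and a constant temperature, the estimate diffuses along the unexcited directions. In optimization, loss-proportional noise has a threshold set by the codimension of the minimizers [7], and a state-dependent temperature can be tuned [9] and can find a minimizer without gradients [8]. These results do not settle the closed-loop question. In closed loop the noise pushes the plant off the reference, so the unexcited weights do affect both the error and the temperature.

In this paper, that coupling is shown to give at most a constant-factor advantage over blind search. The results hold under the regularity condition of Assumption 2. Targets lie where the projection is inactive and away from the initial state. The forgetting factor is zero, except in a finite-horizon bound. The contributions are:

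1. *One guess in total.* For nondegenerate quadratic laws, which include the three laws of [1], and under a gain condition, the probability of ever reaching a target is at most a constant times its volume in the manifold (Theorem 2).
2. *A lower bound on heat.* For $d\ge3$ and every adapted law that satisfies the domination condition (7), each $\epsilon^2$ of injected heat buys at most a constant number of guesses at resolution $\epsilon$ (Theorem 3). The exponents in both bounds are attained (Theorem 4). For generic realizable plants with analytic networks and periodic references, the bounds transfer to the off-trajectory approximation error (Corollary 1).
3. *The necessary compensation.* For the quadratic laws, $p+1$ can be replaced by the number $r$ of excited directions, in the sense of local convergence under a gain condition. No number below $r-2$ works for all of these laws (Theorem 1).

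The main device is to evaluate solutions of the heat equation at the random amount of heat that the linearized loop has yet to release. Several other ingredients are borrowed. The cross term in Lemma 3 follows the strict Lyapunov construction of [10], and the logarithmic instability test follows [11]. The exponent $d-2$ is the classical one for Brownian motion. Random guessing is used as a benchmark for neural networks in [13].

## II. Preliminaries

For a function $U$ of time and of an Itô process, $\mathcal LU$ denotes the $\mathrm dt$ coefficient in Itô's formula, including $\partial_tU$. The process need not be Markov. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line, and $a\asymp b$ means $\kappa b\le a\le Cb$.

The following facts are used [12]. A nonnegative continuous local supermartingale is almost surely bounded. A continuous local martingale $N$ with $N_0=0$ converges on $\{\langle N\rangle_\infty<\infty\}$, satisfies $N_t/t\to0$ if $\langle N\rangle_t\le Ct$, and obeys
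$$\mathrm P\big(\sup_t|N_t|\ge a,\ \langle N\rangle_\infty\le b\big)\le2\exp(-a^2/(2b)).\tag{1}$$

Let $\mathcal H\triangleq\partial_q-\frac12\Delta_\xi$. A *kernel of degree $b$* is a smooth function $\Gamma$ on $([0,\infty)\times\mathbb R^d)\setminus\{0\}$ with $\Gamma(\lambda^2q,\lambda\xi)=\lambda^b\Gamma(q,\xi)$ for all $\lambda>0$. By homogeneity,
$$\|\partial_q^i\nabla_\xi^k\Gamma\|\le C(q+\|\xi\|^2)^{(b-k)/2-i},\tag{2}$$
and a positive kernel satisfies $\Gamma\asymp(q+\|\xi\|^2)^{b/2}$. The heat kernel $\varphi(q,\xi)\triangleq(2\pi q)^{-d/2}\exp(-\|\xi\|^2/(2q))$, extended by zero at $q=0$, has degree $-d$ and satisfies $\mathcal H\varphi=0$.

### A. Deep Neural Network Model

A network is any $\mathcal C^\infty$ map $\Phi:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$, and $\Phi'\triangleq\partial\Phi/\partial\theta$. It has an *output bias* if $n$ of its weights enter only by being added to the output. It is *analytic* if it is real analytic in $\theta$. The fully connected DNNs of [1] with Swish or hyperbolic tangent activations have both properties, at any depth and width.

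## III. Dynamics and Control Objective

The plant is
$$\dot x=f(x)+g(x)u,$$
where $x\in\mathbb R^n$, $f\in\mathcal C^2$ is unknown, and $g$ is known and has full row rank. The tracking error is $e\triangleq x-x_d$.

**Assumption 1.** The reference $x_d$ is $\mathcal C^1$, and $x_d$ and $\dot x_d$ are bounded.

Let $\Omega$ be a compact set that contains the reference in its interior. The objective is to make both $e$ and the approximation error
$$\mathcal E(\hat\theta)\triangleq\sup_{x\in\Omega}\|f(x)-\Phi(x,\hat\theta)\|$$
small, where $\hat\theta$ is the weight estimate.

## IV. Control Design

### A. Feedforward DNN Approximation

The weights that fit the plant along the reference form the set
$$\mathcal M\triangleq\{\theta:\Phi(x_d(t),\theta)=f(x_d(t))\text{ for all }t\ge0\}.$$
The exact fits form the subset $\mathcal Z\triangleq\{\theta:\mathcal E(\theta)=0\}$. Exploration has to find $\mathcal Z$ inside $\mathcal M$.

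**Assumption 2.** The set $\mathcal M$ is a nonempty smooth embedded submanifold of codimension $r\ge1$ and dimension $d=p-r$. For every compact $K\subset\mathcal M$ there are $a_0,t_0>0$ such that
$$\int_t^{t+t_0}\|\Phi'(x_d(s),y)\nu\|^2\,\mathrm ds\ge a_0\|\nu\|^2\tag{3}$$
for all $t\ge0$, $y\in K$, and $\nu$ normal to $\mathcal M$ at $y$.

**Lemma 1.** *(a) If $x_d$ is constant and $\Phi$ has an output bias, then Assumption 2 holds with $r=n$ for every $f$.*

*(b) Let $\Phi$ be analytic with an output bias, and let $x_d$ be periodic or constant. Let $r$ and $m$ be the largest dimensions, over $\theta$, of the span of the rows of $\Phi'(x,\theta)$ as $x$ ranges over the reference and over $\Omega$, respectively. For almost every $\theta^*$, the plant $f=\Phi(\cdot,\theta^*)$ satisfies Assumption 2 with this $r$. Moreover, near each point of $\mathcal Z$ there are smooth coordinates $\ell_1,\dots,\ell_p$ in which*
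$$\mathcal M=\{\ell_1=\dots=\ell_r=0\},\quad\mathcal Z=\{\ell_1=\dots=\ell_m=0\},\quad\mathcal E\ge\max_{i\le m}|\ell_i|.\tag{4}$$

*Proof:* In (a), the map $\theta\mapsto\Phi(x_d,\theta)$ is a surjective submersion. Its derivative is injective on the normal spaces of a level set, so (3) follows by compactness.

For (b), call $\theta\mapsto\Phi_i(x,\theta)$ an evaluation, and draw $x$ from countable dense subsets of the reference and of $\Omega$. A nonzero analytic minor vanishes only on a null set. Hence, for almost every $\theta^*$, there are $m$ evaluations with independent gradients at $\theta^*$, the first $r$ of them on the reference.

There are countably many such tuples. Their critical values are null by Sard's theorem, and the preimage of a null set under a submersion is null. After a further null set is discarded, the value at $\theta^*$ is therefore a regular value both of the tuple and of its first $r$ entries. Subtracting this value defines $\ell_1,\dots,\ell_m$.

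Near any $y\in\mathcal M$, the gradients of $\ell_1,\dots,\ell_r$ are independent. By maximality of $r$, they span the gradient of every evaluation on the reference. All those evaluations are thus constant on the local level set through $y$, which consequently coincides with $\mathcal M$ near $y$. The same argument applies to $\mathcal Z$ and gives (4). For a normal vector $\nu\ne0$, the integral in (3) over one period is positive, and compactness gives $a_0$. ∎

### B. Adaptive Thermodynamic Update Laws

Consider the controller and update law
$$u=g^+(x)\big(\dot x_d-k_ee-\Phi(x,\hat\theta)-w\big),\tag{5}$$
$$\mathrm d\hat\theta=\gamma\big(\Phi'^\top(x,\hat\theta)e+v-\sigma\hat\theta\big)\mathrm dt+\gamma\sqrt{k_TT}\,\mathrm d\omega+\mathrm d\Lambda.\tag{6}$$
Here $g^+$ is the right pseudoinverse, $k_e,\gamma,k_T>0$ are gains, $\sigma\ge0$ is the forgetting factor, and $\omega$ is a standard Wiener process in $\mathbb R^p$. The process $T\ge0$ is the temperature, and $w$ and $v$ are compensation terms. The integral $\int T\,\mathrm dt$ is called the *heat*.

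The continuous semimartingale $\Lambda$ represents the projection onto a compact set $\Pi$. It is only required that $\mathbf 1_{\{\hat\theta\in\mathring\Pi\}}\mathrm d\Lambda=0$, where $\mathring\Pi$ is the interior. Reflection, boundary-layer modifications, and the absence of projection are all allowed. The results apply to every solution $Z\triangleq(e,\hat\theta)$ on $[0,\infty)$ with a deterministic initial value.

**Definition 1.** A progressively measurable law $(T,w,v)$ is *admissible* with constant $\bar c$ if
$$\|e\|^2+\|w\|^2+\|v\|\le\bar c\,T\quad\text{whenever }\|e\|\le1\text{ and }\hat\theta\in\Pi.\tag{7}$$
The law may depend on the whole past and on $f$ itself.

**Definition 2.** A law is *standard* with coefficient $c\ge0$ if
$$\mu=H(x,\hat\theta,t)e,\quad T=e^\top\mu,\quad w=\tfrac c2\gamma k_T\mu,\quad v=\tfrac c2\gamma k_T\nabla_{\hat\theta}T.$$
The matrix $H$ is continuous, is $\mathcal C^1$ in $(x,\hat\theta)$, and satisfies $H+H^\top\succeq2\underline hI$ for some $\underline h>0$. It and its $(x,\hat\theta)$-derivatives are bounded on bounded sets, uniformly in $t$.

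Standard laws are admissible. The three laws of [1] are standard with $c=p+1$.

*Remark 1.* The design in [1] has $\sigma>0$. In that case a point $(0,y)$ with $y\ne0$ is not an equilibrium, so the infinite-horizon results are stated for $\sigma=0$. Theorem 3 also covers $\sigma>0$ on finite horizons.

### C. Closed-Loop Error System

Fix a compact set $K\subset\mathcal M\cap\mathring\Pi$ and define
$$L\triangleq\sup_{t\ge0,\,y\in K}\|\partial_xf(x_d(t))-\partial_x\Phi(x_d(t),y)\|.$$
Constants may depend on the plant, network, reference, $K$, $\Pi$, $k_e$, $\gamma$, $k_T$, and the constants in Definitions 1 and 2. They do not depend on $t$, $\sigma$, $y\in K$, or the accuracy $\epsilon$.

Replacing $(\hat\theta,T,v,\sigma)$ by $(\hat\theta/\sqrt\gamma,\gamma k_TT,\sqrt\gamma v,\gamma\sigma)$ preserves both classes of laws. The proofs therefore take $\gamma=k_T=1$. The forgetting term is omitted from $\mathcal L$ until the end of the proof of Theorem 3.

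For $y\in K$, let the columns of $B_\perp$ and $B_\parallel$ be orthonormal bases of the normal and tangent spaces at $y$. With $\pi$ the nearest-point projection onto $\mathcal M$, define
$$\eta\triangleq B_\perp^\top(\hat\theta-\pi(\hat\theta)),\qquad\xi\triangleq B_\parallel^\top(\pi(\hat\theta)-y),$$
and set $\zeta\triangleq(e,\eta)$, $R\triangleq\|\zeta\|$, and $z\triangleq(\zeta,\xi)$. The derivative of $(\eta,\xi)$ at $y$ is orthogonal. Hence $z$ is a chart on $\|z\|\le\rho_0$, for some $\rho_0>0$ independent of $y$. This radius is chosen so that $\|e\|\le1$, $\hat\theta\in\mathring\Pi$, and $\|z\|$ is within a factor of two of $\|Z-(0,y)\|$ in the chart.

Let $Y(t)\triangleq\Phi'(x_d,y)B_\perp$ and $J(t)\triangleq\partial_xf(x_d)-\partial_x\Phi(x_d,y)-k_eI$. Define the model operator
$$\mathcal L_0U\triangleq\partial_tU+(Je-Y\eta-w_0)^\top\nabla_eU+(Y^\top e)^\top\nabla_\eta U+\tfrac12T_0\Delta_{\eta,\xi}U.$$
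In results about admissible laws, $(T_0,w_0)\triangleq(T,w)$. In results about standard laws, the coefficients are frozen: $T_0\triangleq e^\top H_0e$ and $w_0\triangleq\frac c2H_0e$, where $H_0(t)\triangleq H(x_d(t),y,t)$. In both cases $T_0\asymp T$. The terms in $Y$ cancel in
$$\mathcal L_0R^2=2e^\top Je-2e^\top w_0+rT_0,\qquad\text{so}\qquad|\mathcal L_0R^2|\le CT.\tag{8}$$

A function $U(t,z)\in\mathcal C^{1,2}$ has *order $b$* on a region if, there,
$$|U|+\|z\|\,\|\nabla_\xi U\|+\|z\|^2\|\nabla_z^2U\|\le C\|z\|^b,\qquad\|\nabla_\zeta U\|\le CR\|z\|^{b-2}.$$
A function of $z$ that is smooth off the origin, homogeneous of degree $b$, and even in $\zeta$ has order $b$.

**Lemma 2.** *If $U$ has order $b$, then in the chart*
$$|\mathcal LU-\mathcal L_0U|\le C(R^2+T)\|z\|^{b-1}.\tag{9}$$

*Proof:* The function $f(x)-\Phi(x,\hat\theta)$ vanishes at $\zeta=0$ for every $\xi$. So does $\frac{\partial\xi}{\partial\hat\theta}\Phi'^\top(x,\hat\theta)$, because on $\mathcal M$ the rows of $\Phi'(x_d,\cdot)$ are normal and the derivative of $\pi$ annihilates normal vectors. For standard laws, $\|w-w_0\|\le CR\|z\|$ and $|T-T_0|\le CT\|z\|$. Taylor's theorem, Itô's formula, and (7) then yield
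$$\begin{aligned}\mathcal Le&=Je-Y\eta-w_0+O(R\|z\|),\\ \mathcal L\eta&=Y^\top e+O(R\|z\|+T),\\ \mathcal L\xi&=O(R^2+T),\\ \tfrac{\mathrm d}{\mathrm dt}\langle(\eta,\xi)\rangle&=T_0I+O(T\|z\|).\end{aligned}\tag{10}$$
Multiplying each remainder by the corresponding derivative bound gives (9). ∎

**Lemma 3.** *There is a quadratic form $X(t,\zeta)$, whose coefficients and their time derivatives are bounded, such that*
$$\mathcal L_0X\le-R^2+CT.\tag{11}$$

*Proof:* Let $\Theta(t)\triangleq\int_t^{t+t_0}\big(1-\frac{s-t}{t_0}\big)Y^\top(s)Y(s)\,\mathrm ds$. By (3), $\dot\Theta\succeq-Y^\top Y+\frac{a_0}{t_0}I$. Since $Y$ and $\dot Y$ are bounded and $\|e\|+\|w_0\|\le C\sqrt T$,
$$\mathcal L_0(e^\top Y\eta)\le-\|Y\eta\|^2+C\sqrt T\|\eta\|+CT,$$
$$\mathcal L_0(-\eta^\top\Theta\eta)\le\|Y\eta\|^2-\tfrac{a_0}{t_0}\|\eta\|^2+C\sqrt T\|\eta\|.$$
Young's inequality and $\|e\|^2\le\bar cT$ give (11) for $X\triangleq\frac{2t_0}{a_0}(e^\top Y\eta-\eta^\top\Theta\eta)$. ∎

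## V. Stability Analysis

For a standard law, $T\asymp\|e\|^2$ and (8) reads $\mathcal L_0R^2=2e^\top Je+(r-c)T_0$. Consider the gain condition
$$k_e>L,\qquad c\ge r.\tag{12}$$
Under (12), $\mathcal L_0R^2\le-\kappa T$. For small $\delta>0$, (11) then gives
$$W\triangleq R^2+\delta X\asymp R^2,\qquad\mathcal L_0W\le-\kappa W.\tag{13}$$
Let $V\triangleq\|\xi\|^2+C_1W\asymp\|z\|^2$ with $C_1$ large. By (9), there is $\rho_1>0$ such that
$$\mathcal LW\le-\kappa W,\qquad\mathcal LV\le-R^2\qquad\text{on }\|z\|\le\rho_1.\tag{14}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\sigma=0$, and let the law be standard.*

*(a) Under (12), with probability at least $1-C\operatorname{dist}(Z(0),\{0\}\times K)^2$, the error $e$ tends to zero exponentially and $\hat\theta$ converges to a point of $\mathcal M$.*

*(b) If $(r-2-c)\gamma k_T\underline h>2(k_e+L)$, then almost surely $Z$ does not converge to any point of $\{0\}\times K$ other than $Z(0)$.*

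*Proof:* For (a), center the chart at a nearest point of $\{0\}\times K$ and fix $\rho\le\rho_1$. By (14) and optional stopping, $\|z\|$ reaches $\rho$ with probability at most $C\|z(0)\|^2/\rho^2$. The stopped process $\exp(\kappa t)W$ is a nonnegative local supermartingale, so $R$ decays exponentially on the complementary event. By (10), the drift and quadratic variation of $\xi$ are then integrable, and $\xi$ converges.

For (b), let $U\triangleq\log R^2-\delta X/R^2$ on $R>0$. The hypothesis and (8) give
$$\mathcal L_0\log R^2=\frac{\mathcal L_0R^2}{R^2}-\frac{2T_0\|\eta\|^2}{R^4}\ge\frac{(r-2-c)T_0-2(k_e+L)\|e\|^2}{R^2}\ge\frac{\kappa T}{R^2}.$$
The product rule, (8), and (11) give $\mathcal L_0(X/R^2)\le-1+CT/R^2$. Thus $\mathcal L_0U\ge\delta$ for small $\delta$.

The function $U$ does not depend on $\xi$, and its first two spatial derivatives are $O(R^{-1})$ and $O(R^{-2})$. Since $T\le CR^2$, (10) yields $|\mathcal LU-\mathcal L_0U|\le C\|z\|$. On a small ball $\|z\|<\rho$, the process $U$ therefore has drift at least $\delta/2$ and a bounded rate of quadratic variation. It is also bounded above there.

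Cover $\{0\}\times K$ by finitely many such balls. Almost surely, the following holds for each ball and each rational time $s$ at which $Z$ is in it.

- If $R(s)>0$, then $Z$ leaves the ball in finite time, and $R$ stays positive until then.
- If $R(s)=0$, then $\mathcal LR^2\le CR^2$ and Gronwall's inequality keep $R$ at zero, so $Z$ is constant after $s$.

Suppose that $Z\to Z^*\in\{0\}\times K$ with $Z^*\ne Z(0)$. The second alternative must eventually occur, so $Z$ equals $Z^*$ at a first time $t_1\in(0,\infty)$. At a rational time just before $t_1$, both alternatives are impossible. ∎

## VI. Exploration Analysis

A *target* is a nonempty closed set $\mathcal A\subset K$ with $\operatorname{dist}(Z(0),\{0\}\times\mathcal A)\ge\delta_0$, where $\delta_0>0$ is fixed. For $0<\epsilon\le1$, define
$$\tau_\epsilon(\mathcal A)\triangleq\inf\{t:\operatorname{dist}(Z(t),\{0\}\times\mathcal A)\le\epsilon\},\qquad\mathcal A^\epsilon\triangleq\{y\in\mathcal M:\operatorname{dist}(y,\mathcal A)\le\epsilon\}.$$
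Let $\operatorname{vol}$ be the $d$-dimensional volume on $\mathcal M$. Constants may now depend on $\delta_0$, but not on $\mathcal A$.

It suffices to treat single points. A maximal $\epsilon$-separated subset of $\mathcal A$ has at most
$$C\epsilon^{-d}\operatorname{vol}(\mathcal A^\epsilon)\tag{15}$$
elements, because the balls of radius $\epsilon/2$ around them are disjoint. For small $\epsilon$, at time $\tau_\epsilon(\mathcal A)$ one has $\|z\|\le4\epsilon$ in the chart of one of these elements. For $\epsilon$ bounded away from zero, the bounds below hold by enlarging $C$.

### A. Barrier Functions

**Lemma 4.** *Let $\sigma=0$, $\alpha\ge1$, and $b\triangleq\frac12-\alpha$. Suppose that on $\epsilon\le\|z\|\le\rho_0$, with constants independent of $\epsilon$:*

*(B1) $U_0\ge0$ has order $-\alpha$, $\mathcal L_0U_0\le0$, and $U_0\ge\kappa\epsilon^{-\alpha}$ on $\|z\|=\epsilon$;*

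*(B2) $U_1$ has order $b$, $U_1\ge\kappa\|z\|^b$, and $\mathcal L_0U_1\le-\kappa T\|z\|^{b-2}$.*

*Fix a sufficiently small $\rho$, and let $Z(0)$ lie outside $\{\|z\|\le\rho\}$. For all small $\epsilon$ and all bounded stopping times $\tau$, the hitting time $\varsigma$ of $\{\|z\|\le\epsilon\}$ satisfies*
$$\mathrm P(\varsigma\le\tau)\le C\epsilon^\alpha\,\mathrm E\int_0^\tau T\,\mathbf 1_{\{\|z\|\le\rho\}}\,\mathrm dt.$$

*Proof:* By (8), $\big|\mathcal L_0\|z\|^{b-2}\big|\le CT\|z\|^{b-4}$. The product rule and (11) give
$$\mathcal L_0\big(X\|z\|^{b-2}\big)\le(-R^2+CT)\|z\|^{b-2}.$$
For small $\delta$, the function $G\triangleq U_1+\delta X\|z\|^{b-2}$ therefore has order $b$ and, by (B2) and (9), satisfies
$$G\asymp\|z\|^b,\qquad\mathcal LG\le-\kappa(R^2+T)\|z\|^{-\alpha-3/2}\tag{16}$$
on $\epsilon\le\|z\|\le\rho$. The error (9) for $U_0$ is at most $C(R^2+T)\|z\|^{-\alpha-1}$. Hence $U\triangleq U_0+G$ satisfies $\mathcal LU\le0$ once $\rho$ is small.

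Let $u_0$, independent of $\epsilon$, be an upper bound for $U$ on $\rho/2\le\|z\|\le\rho$. Let $\psi$ be a convex $\mathcal C^2$ function that vanishes on $(-\infty,u_0]$ and has slope one on $[u_0+1,\infty)$. Extend $\psi(U)$ by zero outside $\|z\|\le\rho$. The projection does not affect this function.

Where $\psi''(U)\ne0$, one has $G\le u_0+1$. Thus $\|z\|$ is bounded below and $\nabla U$ is bounded there. Consequently,
$$\mathcal L\psi(U)\le CT\,\mathbf 1_{\{\|z\|\le\rho\}}.\tag{17}$$
The function $\psi(U)$ is nonnegative, vanishes initially, and is at least $\kappa\epsilon^{-\alpha}$ at time $\varsigma$ when $\epsilon$ is small. Localization and optional stopping at $\varsigma\wedge\tau$ finish the proof. ∎

### B. Standard Temperature Laws

Let the law be standard and let (12) hold. Put $S\triangleq(\frac12(H_0+H_0^\top))^{1/2}$, and let $\mathbf B$ be an $r\times n$ matrix of independent Wiener processes. The linear system
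$$\mathrm de=(Je-Y\eta-w_0)\,\mathrm dt,\qquad\mathrm d\eta=Y^\top e\,\mathrm dt+(\mathrm d\mathbf B)Se\tag{18}$$
has space-time generator $\mathcal L_0-\frac12T_0\Delta_\xi$. For its solution started from $\zeta$ at time $t$, define the *remaining heat*
$$Q\triangleq\int_t^\infty T_0\,\mathrm ds=\zeta^\top\mathbf Q_t\zeta.$$
In terms of the fundamental matrix $\Xi$ of (18),
$$\mathbf Q_t=\Xi(t)^{-\top}\Big(\int_t^\infty\Xi^\top\operatorname{diag}(S^2,0)\,\Xi\,\mathrm ds\Big)\Xi(t)^{-1}\succeq0.\tag{19}$$

**Lemma 5.** *One has $\mathrm EQ\le CR^2$. If $\Gamma$ is a kernel of degree $b<0$, then $U(t,z)\triangleq\mathrm E\,\Gamma(Q+\epsilon^2,\xi)$ has order $b$ uniformly in $\epsilon>0$, and*
$$\mathcal L_0U=-T_0\,\mathrm E\big[(\mathcal H\Gamma)(Q+\epsilon^2,\xi)\big].\tag{20}$$

*Proof:* *Step 1: upper tail.* Along (18), the bound (13) holds for all $\zeta$ by homogeneity, and $\mathrm d\langle W\rangle\le CW^2\mathrm dt$. Hence $\mathcal L_0W^\lambda\le-\kappa W^\lambda$ for some $\lambda>1$. The moment of order $2\lambda$ of the solution thus decays exponentially, uniformly in the starting time. Minkowski's inequality gives $\mathrm EQ^\lambda\le CR^{2\lambda}$. Applying this to a basis gives $\mathrm E\|\mathbf Q_t\|^\lambda\le C$.

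*Step 2: lower tail.* Take $R=1$ initially, and stop when $R^2$ leaves $(\frac12,2)$. This happens in finite time by Step 1. By (8), the accumulated drift of $R^2$ is at most $CQ$ in absolute value. Its martingale part has quadratic variation at most $8Q$. If $Q\le q$ with $q$ small, the martingale part must reach $\frac14$ in absolute value. By (1) and scaling,
$$\mathrm P(Q\le qR^2)\le2\exp(-1/(256q)).$$
Thus all negative moments of $Q/R^2$ are bounded. Since $Q+\|\xi\|^2\ge\min(1,Q/R^2)\|z\|^2$, Hölder's inequality gives, for each $a>0$,
$$\mathrm E\big[(1+\|\mathbf Q_t\|)(Q+\|\xi\|^2)^{-a}\big]\le C\|z\|^{-2a}.\tag{21}$$
For $R=0$, (21) follows directly from Step 1.

*Step 3: derivatives.* Let $D\triangleq Q+\epsilon^2+\|\xi\|^2$. Note that $\nabla_\zeta Q=2\mathbf Q_t\zeta$ and $\|\mathbf Q_t\zeta\|^2\le\|\mathbf Q_t\|Q$. By (2), the random function $F\triangleq\Gamma(Q+\epsilon^2,\xi)$ satisfies
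$$|F|\le CD^{b/2},\qquad\|\nabla_\xi F\|\le CD^{(b-1)/2},$$
$$\|\nabla_\zeta F\|\le CR\|\mathbf Q_t\|D^{b/2-1},\qquad\|\nabla_z^2F\|\le C(1+\|\mathbf Q_t\|)D^{b/2-1}.$$
Since $D\ge\epsilon^2$, differentiation under the expectation is justified, and (21) gives the bounds required for order $b$. By (19), $\mathbf Q_t$ is almost surely continuous in $t$, and it is uniformly integrable by Step 1. Hence $U$ and its first two $z$-derivatives are jointly continuous.

*Step 4: the equation.* Let $Q_s$ be the heat remaining at time $s$ along the solution of (18). The Markov property and the chain rule give
$$\mathrm E\,U(t+h,\zeta(t+h),\xi)-U(t,\zeta,\xi)=-\mathrm E\int_t^{t+h}T_0\,\partial_q\Gamma(Q_s+\epsilon^2,\xi)\,\mathrm ds.$$
Apply Itô's formula to $U(t+h,\cdot,\xi)$ on the left, divide by $h$, and let $h\downarrow0$. The right time derivative of $U$ exists and satisfies
$$\big(\mathcal L_0-\tfrac12T_0\Delta_\xi\big)U=-T_0\,\mathrm E\,\partial_q\Gamma(Q+\epsilon^2,\xi).$$
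This identity shows that the right derivative is continuous. Hence $U\in\mathcal C^{1,2}$, and (20) follows. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold with $d\ge1$, and let $\sigma=0$. Let the law be standard and satisfy (12), for example with $c=p+1$. Then every target satisfies*
$$\mathrm P\big(\tau_\epsilon(\mathcal A)<\infty\big)\le C\operatorname{vol}(\mathcal A^\epsilon).$$
*In particular, the probability is at most $C\epsilon^d$ for a single point.*

*Proof:* Lemma 4 is applied with $\alpha=d$. Let $U_0\triangleq\mathrm E\,\varphi(Q+\epsilon^2,\xi)$. By Lemma 5, it has order $-d$ and $\mathcal L_0U_0=0$. On $\|z\|=\epsilon$, Markov's inequality gives $Q\le C\epsilon^2$ with probability at least $\frac12$, so $U_0\ge\kappa\epsilon^{-d}$. This verifies (B1).

For (B2), define
$$\Gamma_1(q,\xi)\triangleq\int_0^\infty s^{-7/8}(q+s)^{1/8}\varphi(q+s,\xi)\,\mathrm ds.$$
The integral converges because $d\ge1$, and $\Gamma_1$ is a positive kernel of degree $b=\frac12-d$. Moreover,
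$$\mathcal H\Gamma_1=\tfrac18\int_0^\infty s^{-7/8}(q+s)^{-7/8}\varphi(q+s,\xi)\,\mathrm ds$$
is a positive kernel of degree $b-2$. Let $U_1\triangleq\mathrm E\,\Gamma_1(Q+\epsilon^2,\xi)$. For $\|z\|\ge\epsilon$, one has $\mathrm ED\le C\|z\|^2$. Jensen's inequality and (20) give
$$U_1\ge\kappa\,\mathrm ED^{b/2}\ge\kappa\|z\|^b,\qquad\mathcal L_0U_1\le-\kappa T\,\mathrm ED^{b/2-1}\le-\kappa T\|z\|^{b-2}.$$

It remains to bound the heat released near the target over the infinite horizon. Choose $v_0>0$ with $V>2v_0$ on $\rho_1/2\le\|z\|\le\rho_1$. Let $\chi$ be concave, nondecreasing, $\mathcal C^2$, equal to the identity on $[0,v_0]$, and constant on $[2v_0,\infty)$. Extend $\chi(V)$ by that constant outside $\|z\|\le\rho_1$.

Choose $\rho<\delta_0/2$ so small that Lemma 4 applies and $V\le v_0$ on $\|z\|\le\rho$. By (14), $\mathcal L\chi(V)\le-R^2\mathbf 1_{\{\|z\|\le\rho\}}$ everywhere. Since $\chi$ is bounded and $T\le CR^2$ in the chart,
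$$\mathrm E\int_0^\infty T\,\mathbf 1_{\{\|z\|\le\rho\}}\,\mathrm dt\le C.$$
Lemma 4 with $\tau=t\to\infty$ gives the bound $C\epsilon^d$ for one point. Summing over the points counted in (15) completes the proof. ∎

### C. Admissible Temperature Laws

**Theorem 3.** *Let Assumptions 1 and 2 hold with $d\ge3$, and let $\sigma\ge0$. For every admissible law, every target, every $t\ge0$, and every stopping time $\tau\le t$,*
$$\mathrm P\big(\tau_\epsilon(\mathcal A)\le\tau\big)\le C\exp\Big(\frac{C\sigma t}\epsilon\Big)\frac{\operatorname{vol}(\mathcal A^\epsilon)}{\epsilon^2}\Big(1+\mathrm E\int_0^\tau T\,\mathrm ds\Big).$$
*The constant depends on the law only through $\bar c$. In particular, for $\sigma=0$ and small $\epsilon$, reaching the $\epsilon$-ball of a one-point target with probability at least $\frac12$ requires expected heat at least $\kappa\epsilon^{2-d}$.*

*Proof:* First let $\sigma=0$, and take $\alpha=d-2$. The function $\Gamma_0(q,\xi)\triangleq\int_q^\infty\varphi(s,\xi)\,\mathrm ds$ is a positive kernel of degree $2-d$, and
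$$\partial_q\Gamma_0=\tfrac12\Delta_\xi\Gamma_0=-\varphi,\qquad q\,\partial_q^2\Gamma_0\le\tfrac d2\varphi.$$
Let $U_0\triangleq\Gamma_0(\beta R^2,\xi)$ with $\beta\in(0,1)$. It has order $2-d$, and $U_0\asymp\|z\|^{2-d}$. By (8),
$$\mathcal L_0U_0=-\varphi\,(\beta\mathcal L_0R^2+T)+2\beta^2T\|\eta\|^2\partial_q^2\Gamma_0\le T\varphi\,(C\beta-1+d\beta).$$
Thus (B1) holds for small $\beta$.

Next let $a\triangleq d-\frac52$, $D_1\triangleq\|\xi\|^2+\beta R^2$, and $U_1\triangleq D_1^{-a/2}$. Then
$$\mathcal L_0U_1=-\frac a2D_1^{-a/2-1}\Big(d\cdot T+\beta\mathcal L_0R^2-(a+2)T\,\frac{\|\xi\|^2+\beta^2\|\eta\|^2}{D_1}\Big).$$
The bracket is at least $(\frac12-C\beta)T$, so (B2) holds for small $\beta$. Lemma 4 with $\rho<\delta_0/2$ and (15) give the result.

For $\sigma>0$, the drift in the chart gains a term of norm at most $C\sigma$. The function $U=U_0+G$ of Lemma 4 satisfies $\|\nabla U\|\le CU/\epsilon$ on $\|z\|\ge\epsilon$. Thus (17) becomes
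$$\mathcal L\psi(U)\le CT+C\sigma\epsilon^{-1}\big(1+\psi(U)\big).$$
Optional stopping applied to $\exp(-C\sigma s/\epsilon)(1+\psi(U))$ gives the stated bound. ∎

*Remark 2.* The lower bound on $T$ in (7) cannot simply be dropped. With $T\equiv0$, a fortunate initialization converges to the target with no heat at all. Colder laws such as $T=\|e\|^4$ are not covered here.

### D. Sharpness

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\sigma=0$, and let $k_e>L$.*

*(a) Let $d\ge1$, and let the law be standard with $c\ge r$. Let $Z(0)\notin\{0\}\times\mathcal M$ be sufficiently close to $(0,y_0)$, where $y_0$ is interior to $K$ relative to $\mathcal M$. Then $\mathrm P(\tau_\epsilon(\{y\})<\infty)\asymp\epsilon^d$ as $\epsilon\to0$ for a set of $y\in K$ of positive volume. The lower constant may depend on $y$.*

*(b) Let $d\ge3$, $y\in K$, and $e(0)=0$, and let $\hat\theta(0)\in\mathcal M\setminus\{y\}$ be sufficiently close to $y$. For each small $\epsilon$ there is a constant $T_\epsilon>0$ such that the law*
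$$T=\|e\|^2+T_\epsilon,\qquad w=\tfrac r2\gamma k_Te,\qquad v=0,$$
*which is admissible with $\bar c$ independent of $\epsilon$, has a finite stopping time $\tau$ with*
$$\mathrm E\int_0^\tau T\,\mathrm dt\le C,\qquad\mathrm P\big(\tau_\epsilon(\{y\})\le\tau\big)\ge\kappa\epsilon^{d-2}.$$

*Proof:* For (a), the proof of Theorem 1(a), centered at $y_0$ with a small $\rho$, shows that $Z$ converges to a point of $\{0\}\times K$ with positive probability. Let $\mathfrak m$ be the distribution of the limiting weight on that event. For open balls centered at $y\in K$, Theorem 2 gives
$$\mathfrak m(B(y,\epsilon))\le\mathrm P\big(\tau_\epsilon(\{y\})<\infty\big)\le C\epsilon^d.$$
Hence $\mathfrak m$ has a bounded density, which is not zero almost everywhere. The Lebesgue differentiation theorem gives the lower bound almost everywhere that the density is positive.

For (b), equation (8) gives $\mathcal L_0R^2\le-\kappa\|e\|^2+CT_\epsilon$. As in (13) and (14), $\mathcal LW\le-\kappa W+CT_\epsilon$ on a small ball $\|z\|\le\rho$. Let $\tau$ be the exit time from
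$$\{\epsilon<\|\xi\|<\rho/2,\ R<\epsilon\}.$$
By (9) and (11), $\mathcal L(\|\xi\|^2-\delta X)\ge T$ for small $\delta$ and $\rho$. Therefore $\mathrm E\int_0^\tau T\,\mathrm dt\le C$ and $\mathrm E\tau\le C/T_\epsilon$.

For $\lambda>1$ close to one,
$$\mathcal LW^\lambda\le W^{\lambda-1}(-\kappa W+CT_\epsilon)\le CT_\epsilon^\lambda.$$
Since $W$ starts at zero, $\mathrm P(R(\tau)=\epsilon)\le C\epsilon^{-2\lambda}T_\epsilon^{\lambda-1}$. Choose $T_\epsilon$ to make this at most $\epsilon^{d-1}$.

Before $\tau$, one has $R<\|\xi\|$. There $\|\xi\|^{2-d}$ has order $2-d$ and is annihilated by $\mathcal L_0$. With $G$ from the proof of Theorem 3, (9) and (16) show that $\|\xi\|^{2-d}-G$ is a bounded submartingale up to $\tau$. Thus
$$\|\xi(0)\|^{2-d}-C\|\xi(0)\|^{5/2-d}\le\epsilon^{2-d}\,\mathrm P(\|\xi(\tau)\|=\epsilon)+\epsilon+(\rho/2)^{2-d}.$$
For small $\|\xi(0)\|$, this gives $\mathrm P(\|\xi(\tau)\|=\epsilon)\ge\epsilon^{d-2}$. On that event, $\|Z(\tau)-(0,y)\|\le4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ finishes the proof. ∎

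The law in (b) does not use the location of the target. From these initial states and with bounded expected heat, knowing the target improves the hitting probability by at most a constant factor.

### E. Off-Trajectory Function Approximation

In the setting of Lemma 1(b), let $j\triangleq m-r$. This is the number of weight directions that change the network on $\Omega$ but not along the reference. For a compact $\Pi_0\subset\mathring\Pi$, define the learning time
$$\tau_\epsilon^f\triangleq\inf\{t:\hat\theta(t)\in\Pi_0,\ \|e(t)\|+\mathcal E(\hat\theta(t))\le\epsilon\}.$$

**Corollary 1.** *In the setting of Lemma 1(b), the following holds for almost every $\theta^*$. Let $\sigma=0$, $k_e>0$, and $\|e(0)\|+\mathcal E(\hat\theta(0))>0$.*

*(a) If $j\ge1$, every standard law with $c\ge r$ satisfies $\mathrm P(\tau_\epsilon^f<\infty)\le C\epsilon^j$.*

*(b) If $j\ge3$ and $\epsilon$ is small, every admissible law with constant $\bar c$ and $\mathrm P(\tau_\epsilon^f<\infty)\ge\frac12$ satisfies*
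$$\mathrm E\int_0^{\tau_\epsilon^f}T\,\mathrm dt\ge\kappa\epsilon^{2-j}.$$

*Proof:* If $\mathcal Z\cap\Pi_0$ is empty, then $\tau_\epsilon^f=\infty$ for small $\epsilon$. Otherwise, let $\Pi_1\subset\mathring\Pi$ be a compact neighborhood of $\Pi_0$, and take $K=\mathcal A=\mathcal Z\cap\Pi_1$. Then $L=0$, because the reference is interior to $\Omega$. The initial condition makes $\mathcal A$ a target.

By (4) and compactness, $\operatorname{dist}(\theta,\mathcal A)\le C\mathcal E(\theta)$ on $\Pi_0$, and $\operatorname{vol}(\mathcal A^\epsilon)\asymp\epsilon^j$. Hence $\tau_{C\epsilon}(\mathcal A)\le\tau_\epsilon^f$. Theorem 2 gives (a). Theorem 3 with $\tau=\tau_\epsilon^f\wedge t$ and $t\to\infty$ gives (b). ∎

## VII. Examples

Throughout this section $\sigma=0$. Let $n=1$, $\Phi(x,\theta)=\sum_{i=0}^{p-1}\theta_ix^i$, and $f=\Phi(\cdot,\theta^*)$ with $\theta^*\in\mathring\Pi$ and $p\ge4$. Take $K=\{\theta^*\}$, so that $L=0$, and let $Z(0)\ne(0,\theta^*)$.

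For $x_d=0$, one has $r=1$ and $d=p-1$. The laws of [1] come within $\epsilon$ of $(0,\theta^*)$ with probability $O(\epsilon^{p-1})$. Every admissible law needs expected heat at least $\kappa\epsilon^{3-p}$ to do so with probability $\frac12$.

For $x_d=\sin t$, one has $r=p$. By Theorem 1, the coefficient $p$ gives local convergence for all standard laws, and no coefficient below $p-2$ does. For this reference, the choice $p+1$ in [1] is within three of the best possible.

The DNN simulated in [1] has $n=5$ and nine hidden layers of ten neurons, so $p=995$. With $\mu=9e$, $\gamma=1$, and $k_T=0.03$, its compensation adds $134.46$ to the feedback gain. If the same network is used for set-point regulation, then $r=5$ and $d=990$. Provided that $k_e>L$, an added gain of $0.675$ already gives the local convergence of Theorem 1(a). The experiment in [1] uses a nonconstant reference, a positive forgetting factor, and a fixed horizon, so the present bounds do not contradict the improvements reported there.

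## VIII. Conclusion

Under Assumption 2, with zero forgetting and for targets where the projection is inactive, admissible thermodynamic exploration searches the unexcited weights no better than blind search, up to constants. Under the gain condition, a standard law makes the equivalent of one guess over its entire run. When $d\ge3$, an admissible law makes at most a constant number of guesses per $\epsilon^2$ of heat. Both exponents are attained. The compensation coefficient that standard laws need for local convergence lies between $r-2$ and $r$. The exact coefficient in that interval, laws colder than quadratic, and the long-run behavior with positive forgetting remain open.

## References

[1] S. Akbari, O. S. Patil, and W. E. Dixon, "LyLA-Therm: Lyapunov-based Langevin adaptive thermodynamic neural network controller," arXiv:2508.14989, 2025.

[2] M. Krstić, "Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers," *IEEE Trans. Autom. Control*, vol. 41, 1996.

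[3] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[4] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives," arXiv:1512.03464, 2015.

[5] T. Lekang and A. Lamperski, "Wasserstein contraction bounds on closed convex domains with applications to stochastic adaptive control," arXiv:2109.12198, 2021.

[6] O. S. Patil, "Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning," arXiv:2610.04822, 2026.

[7] S. Wojtowytsch, "Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis," arXiv:2106.02588, 2021.

[8] B. Engquist, K. Ren, and Y. Yang, "Adaptive state-dependent diffusion for derivative-free optimization," arXiv:2302.04370, 2023.

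[9] X. Gao, Z. Q. Xu, and X. Y. Zhou, "State-dependent temperature control for Langevin diffusions," arXiv:2011.07456, 2020.

[10] F. Mazenc, M. de Queiroz, and M. Malisoff, "Uniform global asymptotic stability of a class of adaptively controlled nonlinear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[13] P.-Y. Chiang et al., "Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent," in *Proc. Int. Conf. Learn. Represent.*, 2023.
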